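\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Robust Stackelberg controllability when the leader does not know the attenuation level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a robust Stackelberg strategy, the follower plays against the worst disturbance for some attenuation level $\gamma$, and the leader uses the value of $\gamma$ to drive the state to zero. We ask whether one leader can serve several levels. We consider a linear parabolic equation in which the leader's region meets the observation region and is disjoint from the follower's region. If the target decays fast enough at the final time, every finite set of levels has a common leader. An infinite set has one only if the leader can attain the target by itself. We also determine the cost for the heat equation observed on the whole domain, with zero target and an initial datum that is not identically zero in the follower's region. Serving any $n$ levels bounded away from the critical one costs $\exp\Theta(\sqrt n)$. Serving an interval of such levels with accuracy $\eps$ costs $\exp\Theta\big(\sqrt{\log(1/\eps)/\log\log(1/\eps)}\big)$.
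\end{abstract}

\section{Introduction}

Fix $T>0$ and a bounded connected open set $\Omega\subset\R^N$ of class $C^2$, and put $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$. Throughout, $\omega$, $\cO$ and $\cO_d$ are nonempty open subsets of $\Omega$, and $\omega\cap\cO=\emptyset$. Given $a\in L^\infty(Q)$ and $y_0\in L^2(\Omega)$, the state equation is
\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y+ay=h\chi_\omega+v\chi_\cO+\psi\quad\text{in }Q,\\
y=0\quad\text{on }\Sigma,\qquad y(0)=y_0\quad\text{in }\Omega.
\end{cases}
\end{equation}
Hern\'andez-Santamar\'ia and de Teresa \cite{HT} assigned two tasks to the controls:
\begin{enumerate}
\item the \emph{follower} $v$ keeps $y$ near a target $y_d$ in $\cO_d$, against the worst disturbance $\psi$;
\item the \emph{leader} $h$ anticipates the outcome of this game and enforces $y(T)=0$.
\end{enumerate}
Their strategy joins the hierarchic control of \cite{Lions,AFS} with the robust control of \cite{BTZ}. It has since been carried over to the Navier--Stokes system \cite{MT}, to boundary controls \cite{HP}, and to deterministic and stochastic equations of Kuramoto--Sivashinsky type \cite{MB,EOR}.

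In these works the worst disturbance is defined through a parameter $\gamma$, and the leader is constructed for one value of it. But $\gamma$ is not a physical coefficient. It records how cautious the follower chooses to be, and the leader, who moves first, has no evident way of knowing it. We ask \emph{how many values of $\gamma$ one leader can serve, and at what cost}.

To our knowledge this question has not been considered before. The robust leader of \cite{LZZ} faces a different uncertainty, namely the choice among several equilibria of a fixed game. Closer to our problem are the simultaneous control of parameter-dependent systems \cite{LZ} and the control of several parabolic equations by one force \cite{ABDG,GT}. Those papers treat forward evolutions. Here each system is a forward--backward one, and our main concern is the sharp dependence of the cost on the number of systems.

\subsection{The control problem}

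For fixed $\ell>0$ and $y_d\in L^2(\cO_d\times(0,T))$, the follower minimizes and the disturbance maximizes
\[
J_\gamma(v,\psi;h)=\frac12\iint_{\cO_d\times(0,T)}|y-y_d|^2+\frac{\ell^2}2\iint_{\cO\times(0,T)}|v|^2-\frac{\gamma^2}2\iint_Q|\psi|^2 .
\]
Let $\gamma_*$ be the norm of the map $\psi\mapsto y$ from $L^2(Q)$ to $L^2(\cO_d\times(0,T))$, all other data being zero. If $\gamma<\gamma_*$, then $J_\gamma$ is unbounded above in $\psi$. If $\gamma>\gamma_*$, it has a unique saddle point for each $h$ (Section~\ref{s:robust}), and we denote the corresponding state by $\bar y_\gamma$. We also allow $\gamma=\infty$, which means $\psi=0$.

\begin{definition}
A control $h\in L^2(\omega\times(0,T))$ is a \emph{common leader} for a set $\Gamma\subset(\gamma_*,\infty]$ if $\bar y_\gamma(T)=0$ for every $\gamma\in\Gamma$.
\end{definition}

We write $y_h$ for the solution of \eqref{state} with $v=\psi=0$.

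\subsection{Main results}

The first theorem separates finite from infinite sets of levels.

\begin{theorem}\label{t1}
Suppose that $\omega\cap\cO_d\ne\emptyset$. There is a weight $\rho(t)=e^{\kappa/(T-t)}$, $\kappa>0$, such that the following holds for all $y_0$, $y_d$ and $\Gamma\subset(\gamma_*,\infty]$.
\begin{enumerate}
\item[(i)] If $\Gamma$ is finite and $\rho y_d\in L^2(\cO_d\times(0,T))$, then $\Gamma$ has a common leader.
\item[(ii)] If $\Gamma$ is infinite, then $h$ is a common leader if and only if $y_h=y_d$ in $\cO_d\times(0,T)$ and $y_h(T)=0$. In particular, there is none if $y_d=0$ and $y_0\not\equiv0$ in $\cO_d$.
\item[(iii)] For all $\gamma_0>\gamma_*$ and $\eps>0$, there is $h$ such that $\|\bar y_\gamma(T)\|_{L^2(\Omega)}\le\eps$ for every $\gamma\in[\gamma_0,\infty]$.
\end{enumerate}
\end{theorem}

Thus a leader that serves infinitely many levels must do all of the follower's work. Our principal results measure the transition from (i) to (ii), and the cost in (iii), under the assumption
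\begin{equation}\label{model}
a=0,\qquad \cO_d=\Omega,\qquad y_d=0 .
\end{equation}
The dimension, the disjoint regions $\omega$ and $\cO$, and the numbers $\ell$ and $T$ remain arbitrary.

\begin{theorem}\label{t2}
Assume \eqref{model} and let $\gamma_0>\gamma_*$. There is $C>0$ such that, for all $y_0$ and $n\geq1$, every set $\Gamma\subset[\gamma_0,\infty]$ with $n$ elements has a common leader satisfying
\[
\|h\|_{L^2(\omega\times(0,T))}\le e^{C\sqrt n}\|y_0\|_{L^2(\Omega)} .
\]
Conversely, if $y_0\not\equiv0$ in $\cO$, there are $c>0$ and $n_0$, depending on $y_0$ but not on $\Gamma$, such that for $n\ge n_0$ every common leader satisfies $\|h\|_{L^2(\omega\times(0,T))}\ge e^{c\sqrt n}$.
\end{theorem}

Neither bound depends on the gaps between the levels.

\begin{theorem}\label{t3}
Assume \eqref{model}, let $\gamma_*<\gamma_0<\gamma_1\le\infty$, and let $y_0\not\equiv0$ in $\cO$. Set
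\[
\mathcal C_\eps=\inf\big\{\|h\|_{L^2(\omega\times(0,T))}:\ \|\bar y_\gamma(T)\|_{L^2(\Omega)}\le\eps\ \text{ for all }\gamma\in[\gamma_0,\gamma_1]\big\}.
\]
There are $c,C>0$ such that, for all small $\eps>0$,
\[
c\sqrt{\frac{\log(1/\eps)}{\log\log(1/\eps)}}\le\log\mathcal C_\eps\le C\sqrt{\frac{\log(1/\eps)}{\log\log(1/\eps)}} .
\]
\end{theorem}

So although $\eps=0$ cannot be achieved, the cost grows more slowly than every power of $1/\eps$.

\begin{remark}
The proofs use a particular feature of the model of \cite{HT}: the disturbance acts inside $\omega$, so that $\gamma$ appears in the equations there. This is not true of $\ell$, and we make no claim for an unknown $\ell$. We do not treat the semilinear and constrained problems of \cite{HT}, nor the sharp cost when \eqref{model} fails.
\end{remark}

Section~\ref{s:robust} describes the saddle point. Section~\ref{s:obs} contains two observability inequalities. The second one, with constant $e^{C\sqrt n}$, rests on a Bernstein inequality: a sum of $n$ adjoint states behaves, away from $t=T$, like a function with time frequencies of order $n$, hence with space frequencies of order $\sqrt n$. Sections~\ref{s:t1}--\ref{s:t3} prove the three theorems.

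\section{The robust control problem}\label{s:robust}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the product and norm of $L^2(Q)$, and $(\cdot,\cdot)$ for the product of $L^2(\Omega)$. The norm of $L^2(E)$, $E\subset\Omega$, is $\|\cdot\|_E$, and that of $L^2(\Omega\times(t,t'))$ is $\|\cdot\|_{(t,t')}$. Functions on subsets are extended by zero. All parabolic equations carry homogeneous Dirichlet conditions. Let $A=-\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$, and set
\begin{gather*}
L=\partial_t-\Delta+a,\qquad L^*=-\partial_t-\Delta+a,\qquad b=\ell^{-2}\chi_\cO,\\
W=L^2(0,T;D(A))\cap H^1(0,T;L^2(\Omega)).
\end{gather*}
From now on the parameter is $\mu=\gamma^{-2}$. Accordingly, $\mu_*=\gamma_*^{-2}$ and $\mu_0=\gamma_0^{-2}<\mu_*$.

\subsection{Existence and characterization of the saddle point}

Let $Sg$ solve $Ly=g$, $y(0)=0$. Then $S^*g$ solves $L^*q=g$, $q(T)=0$. Both operators map $L^2(Q)$ boundedly into $W$, and so are compact on $L^2(Q)$. The operator $G=\chi_{\cO_d}S:L^2(Q)\to L^2(\cO_d\times(0,T))$ has norm $\gamma_*$, and $G^*$, a restriction of $S^*$, is injective.

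Let $0\le\mu<\mu_*$. Then $J_\gamma$ is convex in $v$ and concave in $\psi$, so its saddle points are its critical points. As in \cite{HT}, these are given by $\bar v=-\ell^{-2}q|_\cO$ and $\bar\psi=\mu q$, where
\begin{equation}\label{opt}
Ly=h\chi_\omega+(\mu-b)q,\qquad L^*q=(y-y_d)\chi_{\cO_d},\qquad y(0)=y_0,\quad q(T)=0 .
\end{equation}
Put $p=(y-y_d)\chi_{\cO_d}$, $p_h=(y_h-y_d)\chi_{\cO_d}$ and $M=I+GbG^*$. System \eqref{opt} is equivalent to
\begin{equation}\label{pencil}
(M-\mu GG^*)p=p_h,\qquad q=G^*p,\qquad y=y_h+S(\mu-b)q .
\end{equation}
Since $M-\mu GG^*\ge1-\mu/\mu_*$, there is exactly one solution $(y^\mu,q^\mu)$. We set $Y(\mu)=y^\mu(T)$.

\subsection{The adjoint system}

The same reduction applies with arbitrary $L^2$ sources in both equations of \eqref{opt} and arbitrary $L^2$ values of $y(0)$ and $q(T)$. The solution operator is bounded with values in $C([0,T];L^2(\Omega))^2$ and is continuous in $\mu\in[0,\mu_*)$. In particular, the adjoint system
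\begin{equation}\label{adj}
L^*\varphi=\theta\chi_{\cO_d},\qquad L\theta=(\mu-b)\varphi,\qquad\varphi(T)=\varphi^T,\quad\theta(0)=0
\end{equation}
is well posed, and $\varphi,\theta\in W$ if $\varphi^T\in H^1_0(\Omega)$. Integrating the derivative of $(y,\varphi)-(q,\theta)$ gives
\begin{equation}\label{dual}
(Y(\mu),\varphi^T)=\langle h\chi_\omega,\varphi\rangle+(y_0,\varphi(0))-\langle y_d,\theta\rangle .
\end{equation}

\section{The null controllability problem: two observability inequalities}\label{s:obs}

In this section $\mu_1,\dots,\mu_n\in[0,\mu_*)$ are distinct, and $(\varphi^j,\theta^j)$ solves \eqref{adj} with $\mu=\mu_j$ and its own final datum in $H^1_0(\Omega)$. We set
\[
u=u_0=\sum_j\varphi^j,\qquad u_k=\sum_j\mu_j^k\varphi^j .
\]

\begin{proposition}\label{obs1}
Suppose that $\omega\cap\cO_d\neq\emptyset$. There are a weight $\rho=e^{\kappa/(T-t)}$, independent of $n$ and of the $\mu_j$, and a constant $C=C(\mu_1,\dots,\mu_n)$ such that
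\[
\sum_j\big(\|\varphi^j(0)\|_\Omega+\|\rho^{-1}\theta^j\|\big)\le C\|\chi_\omega u\| .
\]
\end{proposition}

\begin{proposition}\label{obs2}
Assume \eqref{model}. There is $C$, independent of $n$ and of the $\mu_j$, such that
\[
\|u(0)\|_\Omega\le e^{C\sqrt n}\|\chi_\omega u\| .
\]
\end{proposition}

Both proofs use the Carleman estimate of Fursikov and Imanuvilov \cite{FI}. The following form is \cite[Lemma 1.3]{FG}, with the parameter $\lambda$ of that lemma fixed.

\begin{lemma}
Let $\cB\Subset\Omega$ be a ball. There are a positive function $\alpha\in C(\overline\Omega)$ and constants $C,\sigma_0$, depending only on $\Omega$ and $\cB$, with the following property. Let $\tau>0$, $\sigma\ge\sigma_0$ and $\xi(t)=\sigma(\tau+\tau^2)/(t(\tau-t))$. For either sign and every $z\in L^2(0,\tau;D(A))\cap H^1(0,\tau;L^2(\Omega))$,
\[
\int_0^\tau\!\!\int_\Omega\xi^3e^{-2\alpha\xi}|z|^2\le C\int_0^\tau\!\!\int_\Omega e^{-2\alpha\xi}|z_t\pm\Delta z|^2+C\int_0^\tau\!\!\int_\cB\xi^3e^{-2\alpha\xi}|z|^2 .
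\]
\end{lemma}

Suppose a pair $Z=(\varphi,\theta)$ of such functions satisfies $|\varphi_t+\Delta\varphi|+|\theta_t-\Delta\theta|\le D|Z|$. Since $\xi\ge4\sigma$, we can fix $\sigma$ in terms of $\Omega$, $\cB$ and $D$, absorb the source terms, and obtain
\begin{equation}\label{car}
\int_0^\tau\!\!\int_\Omega\xi^3e^{-2\alpha\xi}|Z|^2\le C\int_0^\tau\!\!\int_\cB\xi^3e^{-2\alpha\xi}|Z|^2 .
\end{equation}
For \eqref{adj}, one value of $D$ works for all $\mu\in[0,\mu_*)$.

\subsection{A fixed set of levels}

\begin{proof}[Proof of Proposition~\ref{obs1}]
We remove local terms by energy estimates, as is done for cascade systems in \cite{GT}. Put $z_{2k}=u_k$ and $z_{2k+1}=\sum_j\mu_j^k\theta^j$. Since $b=0$ in $\omega$,
\[
L^*z_{2k}=z_{2k+1},\qquad Lz_{2k+1}=z_{2k+2}\qquad\text{in }(\omega\cap\cO_d)\times(0,T).
\]
Let $\eta=t(T-t)\zeta(x)$, where $0\le\zeta\in C_c^\infty(\omega\cap\cO_d)$ equals $1$ on a ball $\cB$. Set $X_i=\|\eta^{2i+2}z_i\|$ and $\bar X_i=\max_{l\le i}X_l$. Multiplying the equation of $z_i$ by $\eta^{4i+6}z_i$ gives
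\[
\|\eta^{2i+3}\nabla z_i\|^2\le CX_i(X_i+X_{i+1}).
\]
For $i\ge1$, multiply the equation of $z_{i-1}$ by $\eta^{4i+4}z_i$ and move all derivatives onto this factor. The operators in two consecutive equations are adjoint to each other, so
\[
X_i^2\le CX_{i-1}\big(X_{i+1}+X_i+\|\eta^{2i+3}\nabla z_i\|\big)\le CX_{i-1}(X_i+X_{i+1}).
\]
Hence a bound $\bar X_{i+1}\le C\bar X_i$ implies $\bar X_i\le C'\bar X_{i-1}$. Now $z_{2n}$ is a linear combination of $z_0,z_2,\dots,z_{2n-2}$, so $\bar X_{2n}\le C\bar X_{2n-1}$. Descending induction gives $\bar X_{2n}\le CX_0\le C\|\chi_\omega u\|$.

Inverting the Vandermonde matrix $(\mu_j^k)$, we get $\|\eta^{4n}Z^j\|\le C\|\chi_\omega u\|$ for $Z^j=(\varphi^j,\theta^j)$. Apply \eqref{car} with $\tau=T$. Its weight is at most $C\eta^{8n}$ in $\cB\times(0,T)$. On $\Omega\times(T/2,T)$ it is at least $c\rho^{-2}$, for a $\kappa$ depending only on $\alpha$, $\sigma$ and $T$. Therefore
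\[
\|\rho^{-1}Z^j\|_{(T/2,T)}\le C\|\chi_\omega u\| .
\]
Finally, let $\eta_1(t)$ be a smooth cutoff equal to $1$ for $t\le T/2$ and to $0$ for $t\ge3T/4$. Then $\eta_1Z^j$ solves \eqref{adj} with zero data and with the additional sources $-\eta_1'\varphi^j$, $\eta_1'\theta^j$. Well-posedness gives $\sup_{t\le T/2}\|Z^j(t)\|_\Omega\le C\|Z^j\|_{(T/2,3T/4)}$, which completes the proof.
\end{proof}

\subsection{A Bernstein inequality and a spectral inequality}

For the rest of this section we assume \eqref{model}, and constants do not depend on $n$ or on the $\mu_j$. The proof of Proposition~\ref{obs2} comes after four lemmas.

The operator $B=A^2+b$, with domain $D(A^2)$, is positive and self-adjoint and has compact resolvent. Let $(e_\beta)$ be an orthonormal basis of eigenfunctions, indexed by the eigenvalues $\beta$ with multiplicity. Let $\Pi_K$ be the projection onto the modes $\beta\le K^4$. On $V=\{\phi\in W:\phi(T)=0\}$ consider the closed form $\cH(\phi,\tilde\phi)=\langle L^*\phi,L^*\tilde\phi\rangle+\langle b\phi,\tilde\phi\rangle$. Expanding the square gives
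\begin{equation}\label{form}
\cH(\phi,\phi)=\|\phi_t\|^2+\|B^{1/2}\phi\|^2+\|\nabla\phi(0)\|_\Omega^2 .
\end{equation}
Let $H$ be the associated self-adjoint operator in $L^2(Q)$. Since $\phi=S^*L^*\phi$ on $V$, we have $H\ge\mu_*$. Integration by parts shows that
\begin{equation}\label{dom}
\phi\in V,\quad L^*\phi\in W,\quad (L^*\phi)(0)=0\quad\Longrightarrow\quad\phi\in D(H),\quad H\phi=LL^*\phi+b\phi .
\end{equation}
In the same way, \eqref{adj} gives
\begin{equation}\label{weak}
\langle L^*u_k,L^*\phi\rangle+\langle bu_k,\phi\rangle=\langle u_{k+1},\phi\rangle\qquad(\phi\in V).
\end{equation}
Taking $\phi=\eta(t)e_\beta$ with $\eta\in C_c^\infty(0,T)$, we see that $u_{k,\beta}(t)=(u_k(t),e_\beta)$ satisfies
\begin{equation}\label{modes}
u_{k,\beta}''=\beta u_{k,\beta}-u_{k+1,\beta} .
\end{equation}

We regard $t$ as a space variable for the wave equation of $H$. Functions of $H$ will be localized by finite speed of propagation, following the idea of \cite{CGT}.

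\begin{lemma}\label{speed}
Let $0<\tau\le T$ and $s\geq0$. If $g\in L^2(Q)$ vanishes for $t<\tau$, then $\cos(s\sqrt H)g$ vanishes for $t<\tau-s$. Moreover, $\cos(s\sqrt H)\varphi^j=\cos(s\sqrt{\mu_j})\varphi^j$ for $t<T-s$.
\end{lemma}

\begin{proof}
By density, let $g$ be a finite sum of terms $\eta(t)e_\beta$ with $\eta\in C_c^\infty(\tau,T)$. By \eqref{dom}, $g$ lies in the domain of every power of $H$, so $w(s)=\cos(s\sqrt H)g$ is smooth with values in $V$. Let $\zeta$ be smooth and nonincreasing, positive on $(-\infty,\tau)$ and zero on $[\tau,\infty)$. Set
\[
E(s)=\int_0^T\zeta(t+s)\big(\|w_s\|_\Omega^2+\|w_t\|_\Omega^2+\|B^{1/2}w\|_\Omega^2\big)dt+\zeta(s)\|\nabla w|_{t=0}\|_\Omega^2 .
\]
Testing $w_{ss}+Hw=0$ with $\zeta(t+s)w_s$ and using \eqref{form}, we find
\[
E'(s)=\int_0^T\zeta'(t+s)\big(\|w_s-w_t\|_\Omega^2+\|B^{1/2}w\|_\Omega^2\big)dt+\zeta'(s)\|\nabla w|_{t=0}\|_\Omega^2\le0 .
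\]
Since $E(0)=0$, the first assertion follows.

Next let $\tau<T$, and let $\eta(t)$ be smooth, equal to $1$ on $[0,\tau]$ and to $0$ near $T$. By \eqref{dom}, $\eta\varphi^j\in D(H)$, and $g=(H-\mu_j)(\eta\varphi^j)$ vanishes for $t<\tau$. With $\nu=\sqrt{\mu_j}$, the spectral theorem gives
\[
\big(\cos(s\sqrt H)-\cos(s\nu)\big)(\eta\varphi^j)=-\int_0^s\frac{\sin((s-s')\nu)}{\nu}\cos(s'\sqrt H)g\,ds',
\]
where the quotient means $s-s'$ if $\nu=0$. Apply the first assertion to $g$ and to $(1-\eta)\varphi^j$, and let $\tau\to T$.
\end{proof}

\begin{lemma}\label{mult}
Let $\delta>0$ and $R=(\pi/2\delta)^2$, and let $m\ge1$, $k\ge0$ be integers. Let $\mathcal T$ be the span of the functions $\nu\mapsto\cos(2l\delta\nu)$, $0\le l<m$.
\begin{enumerate}
\item[(a)] For distinct $\nu_1,\dots,\nu_m\in[0,\pi/4\delta]$, there is $f\in\mathcal T$ with $f(\nu_j)=\nu_j^{2k}$ and $|f|\le R^k$ on $\R$.
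\item[(b)] If $k\le m$, there is $f\in\mathcal T$ with $|f|\le R^k$ and $|\nu^{2k}-f(\nu)|\le R^k(\delta\nu)^{2m}$ on $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The power series of $g(z)=(\delta^{-1}\arcsin\sqrt z)^{2k}$ has nonnegative coefficients. Also $g(1)=R^k$, and $g(\sin^2\delta\nu)=\nu^{2k}$ for $|\delta\nu|\le\pi/2$. We take $f(\nu)=P(\sin^2\delta\nu)$ with $\deg P<m$.

For (a), let $P$ interpolate $g$ at the points $z_j=\sin^2\delta\nu_j\in[0,1/2]$. All divided differences of $g$ on $[0,1]$ are nonnegative, and $|z-z_j|\le1-z_j$ for $z\in[0,1]$. Newton's formula therefore gives $|P(z)|\le P(1)$ on $[0,1]$, and its remainder term gives $P(1)\le g(1)$.

For (b), let $P$ be the Taylor polynomial of $g$ at $0$ of order $m-1$. On $[0,1]$ we have $0\le P\le R^k$ and $0\le g-P\le R^kz^m$. This settles the range $|\delta\nu|\le\pi/2$. Outside it, $0\le f(\nu)\le R^k\le\nu^{2k}\le R^k(\delta\nu)^{2m}$.
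\end{proof}

\begin{lemma}[Bernstein inequality]\label{bern}
Let $C_0=\max(\pi,2T\sqrt{\mu_*})$. For $0<t<t+d\le T$ and all $k\ge0$,
\begin{equation}\label{b1}
\|u_k\|_{(0,t)}\le(C_0n/d)^{2k}\|u\|_{(0,t+d)} .
\end{equation}
Moreover,
\begin{equation}\label{b2}
\|\nabla u(0)\|_\Omega+\|B^{1/2}u\|_{(0,T/4)}\le Cn\|u\|_{(0,T/2)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta=\pi d/(2C_0n)$, so that $2n\delta\le d$ and $\sqrt{\mu_j}\le\pi/4\delta$. Take $f$ from Lemma~\ref{mult}(a), with $m=n$ and $\nu_j=\sqrt{\mu_j}$. By Lemma~\ref{speed},
\[
u_k=f(\sqrt H)u=f(\sqrt H)(u\chi_{(0,t+d)})\qquad\text{in }\Omega\times(0,t).
\]
Since $|f|\le(C_0n/d)^{2k}$, this proves \eqref{b1}.

Let $\eta(t)$ be a cutoff equal to $1$ for $t\le T/4$ and to $0$ for $t\ge3T/8$. Taking $k=0$ and $\phi=\eta^2u$ in \eqref{weak} gives $\cH(\eta u,\eta u)=\langle u_1,\eta^2u\rangle+\|\eta'u\|^2$. By \eqref{b1} this is at most $Cn^2\|u\|^2_{(0,T/2)}$, and \eqref{b2} follows from \eqref{form}.
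\end{proof}

The last lemma is a spectral inequality of Lebeau--Robbiano type \cite{LR}. For the bi-Laplacian such inequalities are proved in \cite{LRR}. We include a proof that allows the discontinuous potential $b$.

\begin{lemma}\label{spec}
For $K\ge1$ and $w$ in the range of $\Pi_K$, we have $\|w\|_\Omega\le e^{CK}\|w\|_\omega$.
\end{lemma}

\begin{proof}
We may suppose that $K$ is an integer and $\|w\|_\Omega=1$. Fix concentric balls $\cB\subset\cB'\Subset\omega$ of radii $r\le1$ and $2r$. In $\omega$, where $b=0$, the function $w$ is smooth and $B^lw=\Delta^{2l}w$. Since $A^2\le B$, it follows that
\begin{equation}\label{powers}
\|\Delta^kw\|_\omega\le K^{2k}\qquad(k\ge0).
\end{equation}
Put $\Phi(s)=\cosh(s\sqrt B)w$ and $\Theta=-\Phi_s+A\Phi$. Then $\Phi_s+\Delta\Phi=-\Theta$ and $\Theta_s-\Delta\Theta=-b\Phi$, so \eqref{car} applies with $\tau=1/K$. Its weight is bounded above, and is at least $e^{-CK}$ for $\tau/4<s<3\tau/4$. We have $\|\Phi(s)\|_\Omega\ge1$, while in $\omega$
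\[
\Phi=\sum_{k\text{ even}}\frac{s^k}{k!}\Delta^kw,\qquad\Theta=-\sum_{k\ge0}\frac{s^k}{k!}\Delta^{k+1}w .
\]
Using $k+1\le2^k$, we deduce that
\begin{equation}\label{series}
1\le e^{C_1K}\sum_{k\ge0}\frac{(2/K)^k}{k!}\|\Delta^kw\|_\cB .
\end{equation}

Let $\Lambda\ge2$ be an integer, $m=\Lambda K$ and $\delta=r/2m$. For $k\le m$, Lemma~\ref{mult}(b) gives $\nu^{2k}=f(\nu)+\nu^{2m}f_1(\nu)$. Here $f$ and $f_1$ are even entire functions of exponential type less than $r$, bounded on $\R$ by $R^k$ and $R^k\delta^{2m}$. By the Paley--Wiener theorem, the Fourier multipliers $f(\sqrt{-\Delta})$ and $f_1(\sqrt{-\Delta})$ on $\R^N$ have kernels supported in $\{|x|<r\}$. Apply them to a function in $C_c^\infty(\omega)$ equal to $w$ on $\cB'$. With \eqref{powers}, this yields
\[
\|\Delta^kw\|_\cB\le(\pi m/r)^{2k}\big(\|w\|_\omega+(r/2\Lambda)^{2m}\big)\qquad(k\le m).
\]
Insert this in \eqref{series} for $k\le m$, and use \eqref{powers} for $k>m$. Since
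\[
\sum_{k\le m}\frac{(2\pi^2\Lambda m/r^2)^k}{k!}\le(2\pi^2e\Lambda/r^2)^m,\qquad\sum_{k>m}\frac{(2K)^k}{k!}\le(2e/\Lambda)^m,
\]
we obtain $1\le e^{C_1K}\big[(C_2\Lambda)^{\Lambda K}\|w\|_\omega+(C_2/\Lambda)^{\Lambda K}\big]$, with $C_2$ depending only on $r$. It suffices to fix $\Lambda$ so that $e^{C_1}(C_2/\Lambda)^\Lambda\le1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{obs2}]
Write $U(t)=\|u\|_{(0,t)}$ and $d_0=T/(8\sqrt n)$.

\emph{Step 1: an initial layer can be discarded.} We claim that
\begin{equation}\label{layer}
U(t)\le e^{C\sqrt n}\|u\|_{(d_0,t)}\qquad(T/2\le t\le T).
\end{equation}
By \eqref{b2}, if $K$ is a large fixed multiple of $\sqrt n$, then $z=\Pi_Ku$ satisfies $\|u-z\|_{(0,T/4)}\le U(T/2)/4$. By \eqref{modes},
\[
\partial_t^{2m}z=\sum_{k=0}^m\binom mk(-1)^kB^{m-k}\Pi_Ku_k .
\]
Hence \eqref{b1} gives $\|\partial_t^{2m}z\|_{(0,T/4)}\le(Cn)^{2m}U(T/2)$ for all $m\ge1$. The Taylor polynomial $P$ of $z$ at $t=0$, of order $2m-1$, therefore satisfies
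\[
\|z-P\|_{(0,2d_0)}\le\frac{(2d_0)^{2m}}{(2m)!}(Cn)^{2m}U(T/2)\le(C\sqrt n/m)^{2m}U(T/2).
\]
Expansion in Legendre polynomials on $(d_0,2d_0)$ shows that $\|P\|_{(0,d_0)}\le C^m\|P\|_{(d_0,2d_0)}$, with an absolute constant. Thus
\[
\|z\|_{(0,d_0)}\le C^m\|u\|_{(d_0,2d_0)}+(C\sqrt n/m)^{2m}U(T/2).
\]
With $m=\lceil2C\sqrt n\rceil$, the last term is at most $U(T/2)/4$. We conclude that $U(T/2)\le(1+C^m)\|u\|_{(d_0,T/2)}+U(T/2)/2$, which implies \eqref{layer}.

\emph{Step 2: the high modes.} For $i\ge1$ and a constant $\Lambda\geq1$ to be chosen, set
\[
t_i=(1-2^{-i})T,\qquad K_i=\Lambda2^i\sqrt n,\qquad r_i=2^{1-i}d_0,\qquad R_i=(2^{i+2}C_0n/T)^2 .
\]
Then $r_i\le\min(d_0,(t_{i+1}-t_i)/2)$, so \eqref{b1} gives $\|u_k\|_{(0,t_i+r_i)}\le R_i^kU(t_{i+1})$. Also $R_i\ge\mu_*$, and $K_i^4\ge4R_i$ for all $i$ and $n$ once $\Lambda$ is large. For $\beta>K_i^4$ put
\[
g_\beta(t)=\sum_{k\ge0}(2R_i)^{-2k}u_{k,\beta}(t)^2 .
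\]
The series converges together with its derivatives, because $\mu_j\le R_i$. By \eqref{modes} and the Cauchy--Schwarz inequality, $g_\beta''\ge2(\beta-2R_i)g_\beta\ge K_i^4g_\beta$. Consequently,
\[
2\cosh(K_i^2r_i)\,g_\beta(t)\le g_\beta(t-r_i)+g_\beta(t+r_i)\qquad(d_0\le t\le t_i).
\]
Integrate in $t$ and sum over $\beta>K_i^4$. Since $\sum_\beta\int_0^{t_i+r_i}g_\beta\le\frac43U(t_{i+1})^2$ and $K_ir_i=\Lambda T/4$, we get
\begin{equation}\label{high}
\|(I-\Pi_{K_i})u\|_{(d_0,t_i)}\le2e^{-\Lambda TK_i/8}U(t_{i+1}).
\end{equation}

\emph{Step 3: summation.} We finish with a telescoping series, as in \cite{Miller}. Apply Lemma~\ref{spec} to $\Pi_{K_i}u(t)$ for $d_0<t<t_i$. Together with \eqref{layer}, \eqref{high} and $K_i\ge\sqrt n$, it gives
\[
U(t_i)\le e^{C_3K_i}\big(\|\chi_\omega u\|+e^{-\Lambda TK_i/8}U(t_{i+1})\big),
\]
where $C_3\ge1$ does not depend on $\Lambda$, $i$ or $n$. Fix $\Lambda$ so that also $\Lambda T/8\ge3C_3$. As $K_{i+1}=2K_i$,
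\[
e^{-2C_3K_i}U(t_i)-e^{-2C_3K_{i+1}}U(t_{i+1})\le e^{-C_3K_i}\|\chi_\omega u\| .
\]
Since $U$ is bounded, summing over $i\ge1$ gives $U(T/2)\le e^{C\sqrt n}\|\chi_\omega u\|$. The proposition follows from \eqref{b2} and Poincar\'e's inequality.
\end{proof}

\section{Proof of Theorem~\ref{t1}}\label{s:t1}

\emph{Finite sets.} Let $\mu_1,\dots,\mu_n$ correspond to $\Gamma$. By \eqref{dual}, $h$ is a common leader if and only if
\begin{equation}\label{hum}
\langle h,\chi_\omega u\rangle=-(y_0,u(0))+\sum_j\langle y_d,\theta^j\rangle
\end{equation}
for all final data in $H^1_0(\Omega)^n$. By Proposition~\ref{obs1}, the right-hand side is a well-defined bounded linear function of $\chi_\omega u$. The Riesz representation theorem provides $h$, which proves (i).

\medskip
\emph{Infinite sets.} If $p_h=0$, then \eqref{pencil} gives $y^\mu=y_h$ for every $\mu$. To prove (ii) it is therefore enough to show that a common leader for an infinite set has $p_h=0$. Suppose that $p_h\neq0$.

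The operator $M^{-1}GG^*$ is compact and injective, and it is self-adjoint and positive for the product $\langle M\cdot,\cdot\rangle$. Expand $M^{-1}p_h$ in its eigenvectors. We see that $\mu\mapsto(M-\mu GG^*)^{-1}p_h$ is meromorphic in $\mathbb C$ and has a simple pole at some $\tilde\mu>0$. The residue $\tilde p$ is real and nonzero, and $M\tilde p=\tilde\mu GG^*\tilde p$. Put
\[
\tilde q=G^*\tilde p,\qquad\tilde y=S(\tilde\mu-b)\tilde q\in W .
\]
Then $\tilde y(0)=0$ and $\tilde y\chi_{\cO_d}=\tilde p$. By \eqref{pencil}, $Y$ is also meromorphic in $\mathbb C$, with residue $\tilde y(T)$ at $\tilde\mu$. It has infinitely many zeros in $[0,\mu_*]$, so it vanishes identically. Hence $\tilde y(T)=0$.

We now use a convex weight in time, as in proofs of backward uniqueness \cite{LM}. For $s>0$, the function $w=e^{st^2}\tilde y$ vanishes at $t=0$ and $t=T$, so
\[
\|e^{st^2}(\tilde y_t-\Delta\tilde y)\|^2=\|w_t-(\Delta+2st)w\|^2\ge-2\langle w_t,(\Delta+2st)w\rangle=2s\|w\|^2 .
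\]
On the other hand, $|\tilde y_t-\Delta\tilde y|\le C(|\tilde y|+|\tilde q|)$ and $\|\tilde q(t)\|_\Omega\le C\int_t^T\|\tilde y(t')\|_\Omega\,dt'$. Because the weight is increasing, $\|e^{st^2}\tilde q\|\le C\|w\|$ with $C$ independent of $s$. Thus $2s\|w\|^2\le C\|w\|^2$ for all $s>0$. This forces $\tilde y=0$, contradicting $\tilde p\neq0$.

\medskip
\emph{Approximation.} By linearity, (iii) follows if, for $y_0=0$ and $y_d=0$, the map $h\mapsto Y$ has dense range in $C([0,\mu_0];L^2(\Omega))$. A continuous linear form on this space can be written as $\int(Y(\mu),\varphi^T(\mu))\,d\nu(\mu)$, where $\nu$ is a finite positive measure and $\varphi^T\in L^\infty(\nu;L^2(\Omega))$. Let $Z^\mu=(\varphi^\mu,\theta^\mu)$ solve \eqref{adj} with datum $\varphi^T(\mu)$.

If the form vanishes on the range, \eqref{dual} gives $\int\varphi^\mu d\nu=0$ in $\omega\times(0,T)$. Applying $L^*$ and $L$ alternately, we get $\int\mu^kZ^\mu d\nu=0$ in $(\omega\cap\cO_d)\times(0,T)$ for every $k\ge0$. By density of polynomials, $Z^\mu=0$ in this set for $\nu$-almost every $\mu$. For such $\mu$, estimate \eqref{car} with any $\tau<T$ gives $Z^\mu=0$ in $Q$, and so $\varphi^T(\mu)=0$. The form is zero, and (iii) follows. \qed

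\section{Proof of Theorem~\ref{t2}}\label{s:t2}

The upper bound follows from \eqref{hum}, with $y_d=0$, and Proposition~\ref{obs2}.

For the lower bound we allow errors in the final state, since they are needed for Theorem~\ref{t3}. Let $h$ be any control, $n\ge2$, and $\mu_1,\dots,\mu_n\in[0,\mu_0]$ distinct. Denote by $q_k$ and $Y_k$ the divided differences of $\mu\mapsto q^\mu$ and $\mu\mapsto Y(\mu)$ at the nodes $\mu_1,\dots,\mu_k$, and set
\[
\cE=\|h\|+\|y_0\|_\Omega+n^{2n}\max_{k\le n}\|Y_k\|_\Omega .
\]
By \eqref{pencil}, $\|q_1\|\le C\cE$. Under \eqref{model} we have $q^\mu\in V$ and $y^\mu=L^*q^\mu$, so \eqref{opt} gives
\begin{equation}\label{qweak}
\cH(q^\mu,\phi)-\mu\langle q^\mu,\phi\rangle=\langle h\chi_\omega,\phi\rangle+(y_0,\phi(0))\qquad(\phi\in V).
\end{equation}
The right-hand side does not depend on $\mu$. Taking divided differences, we obtain
\begin{equation}\label{chain}
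q_k\in D(H),\qquad(H-\mu_k)q_k=q_{k-1}\qquad(2\le k\le n).
\end{equation}

\begin{lemma}\label{decay}
We have $\|q_n\|\le(C/n^2)^{n-1}\cE$, with $C$ independent of $n$, $h$, $y_0$ and the nodes.
\end{lemma}

\begin{proof}
Let $\Pi=\Pi_{\sqrt n}$ and $k\ge2$. By \eqref{chain} and the identity $q^\mu_t=Aq^\mu-y^\mu$, the function $q_{k,\beta}=(q_k,e_\beta)$ satisfies
\[
-q_{k,\beta}''+(\beta-\mu_k)q_{k,\beta}=q_{k-1,\beta},\qquad q_{k,\beta}(T)=0,\quad q_{k,\beta}'(T)=-(Y_k,e_\beta).
\]
With $s(\tau)=\sinh(\tau\sqrt{\beta-\mu_k})/\sqrt{\beta-\mu_k}$, read as $\tau$ if $\beta=\mu_k$, it follows that
\[
q_{k,\beta}(t)=s(T-t)(Y_k,e_\beta)-\int_t^Ts(t'-t)\,q_{k-1,\beta}(t')\,dt' .
\]
For $\beta\le n^2$ we have $|s(\tau)|\le\tau e^{n\tau}$. Since $\int_0^\infty\tau e^{-n\tau}d\tau=n^{-2}$, Young's inequality gives
\[
\|e^{-2n(T-t)}\Pi q_k\|\le n^{-2}\|e^{-2n(T-t)}\Pi q_{k-1}\|+C\|Y_k\|_\Omega .
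\]
By iteration, $n^{2(k-1)}\|\Pi q_k\|\le Ce^{2nT}\cE$ for $k\le n$.

For the other modes, \eqref{form}, \eqref{chain} and $H\ge\mu_*>\mu_0$ give
\[
n^2\|(I-\Pi)q_k\|^2\le\langle Hq_k,q_k\rangle\le C\langle(H-\mu_k)q_k,q_k\rangle\le C\|q_{k-1}\|\,\|q_k\| .
\]
Hence $\|q_k\|\le\|\Pi q_k\|+Cn^{-2}\|q_{k-1}\|$. The numbers $x_k=n^{2(k-1)}\|q_k\|$ thus satisfy $x_1\le C\cE$ and $x_k\le Ce^{2nT}\cE+Cx_{k-1}$. Therefore $x_n\le C^{n-1}\cE$, with a larger $C$.
\end{proof}

\begin{lemma}\label{lower}
If $y_0\not\equiv0$ in $\cO$, there are $c>0$ and $n_0$, independent of $h$ and of the nodes, such that $\cE\ge e^{c\sqrt n}$ for $n\ge n_0$.
\end{lemma}

\begin{proof}
Since $0<H-\mu_j\le H$, relation \eqref{chain} gives $\|H^{1-n}q_1\|\le\|q_n\|$. Lemma~\ref{decay} and H\"older's inequality for the spectral measure of $q_1$ then give
\begin{equation}\label{neg}
\|H^{-k}q_1\|\le(C/n^2)^k\cE\qquad(1\le k\le n-1).
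\end{equation}
We test \eqref{qweak} with a function supported in $\cO$, where the leader does not act. It is built by the repeated convolutions of Ehrenpreis and H\"ormander \cite[Sections 1.3--1.4]{Hor}. Constants may now depend on $y_0$.

Choose $g\in C_c^\infty(\cO)$ with $(y_0,g)=2$, and an odd function $\eta\in C_c^\infty(-T/2,T/2)$ with $\eta(t)=t$ for $|t|\le T/4$. Choose $\delta\in(0,T/4)$ so that every translate $\tilde g$ of $g$ by a vector of length at most $\delta$ is supported in $\cO$ and satisfies $(y_0,\tilde g)\ge1$. Let $m=4k+6$. Rescale a fixed smooth radial probability density on the unit ball of $\R^{N+1}$ to a density $\zeta$ supported in the ball of radius $\delta/m$, and set
\[
z=\big(\eta(t)g(x)\big)*\underbrace{\zeta*\dots*\zeta}_{m},\qquad\phi=(Lz)|_Q .
\]
Then $z\in C_c^\infty(\cO\times(-T,T))$ is odd in $t$. Placing at most one derivative on each factor $\zeta$, we see that the derivatives of $z$ of order at most $m$ have $L^2$ norm at most $(Cm)^m$. Also $\phi(0)=z_t(0)$ is an average of the translates $\tilde g$, so $(y_0,\phi(0))\ge1$.

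The function $L^*Lz=(-\partial_t^2+\Delta^2)z$ is odd in $t$, and thus vanishes at $t=0$. By \eqref{dom}, $\phi\in D(H)$ and $H\phi=L\mathcal Pz$, where $\mathcal P=-\partial_t^2+\Delta^2+\ell^{-2}$. As $\mathcal Pz$ is again odd and supported in $\cO\times(-T,T)$, we can iterate:
\[
\|H^{k+1}\phi\|=\|L\mathcal P^{k+1}z\|\le(Cm)^m\le(C'k)^{4k} .
\]
Now \eqref{qweak} and \eqref{neg} give
\[
1\le(y_0,\phi(0))=\langle q_1,(H-\mu_1)\phi\rangle\le\|H^{-k}q_1\|\,\|H^{k+1}\phi\|\le(C_4k^4/n^2)^k\cE .
\]
For large $n$ we may take $k=\lfloor(n^2/(eC_4))^{1/4}\rfloor$, and then $\cE\ge e^k$.
\end{proof}

If $h$ is a common leader for the $n$ levels, all the $Y_k$ vanish and $\cE=\|h\|+\|y_0\|_\Omega$. Lemma~\ref{lower} then gives the lower bound of Theorem~\ref{t2}, after adjusting $c$ and $n_0$. \qed

\section{Proof of Theorem~\ref{t3}}\label{s:t3}

Put $\lambda=\log(1/\eps)/\log\log(1/\eps)$. If $n=\lceil\vartheta\lambda\rceil$ with $\vartheta>0$ fixed, then for every fixed $C>0$
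\begin{equation}\label{asym}
(Cn^2)^n=\eps^{-2\vartheta+o(1)}\qquad\text{as }\eps\to0 .
\end{equation}
For both bounds we use $n$ equally spaced nodes $\mu_j$ spanning the interval $[\gamma_1^{-2},\mu_0]$, whose length we call $d$.

\emph{Upper bound.} Let $n=\lceil\lambda\rceil$, and let $h$ be the common leader given by Theorem~\ref{t2} for these nodes. Then $\cE\le e^{C\sqrt n}\|y_0\|_\Omega$. Take $\mu\in[0,\mu_0]$ different from the nodes. As in \eqref{chain}, the divided difference of $q$ at $\mu_1,\dots,\mu_n,\mu$ is $\hat q=(H-\mu)^{-1}q_n$. By \eqref{pencil}, that of $y$ is $\hat y=S\big(q_n+(\mu-b)\hat q\big)$, so $\|\hat y(T)\|_\Omega\le C\|q_n\|$. Since $Y$ vanishes at the nodes, Newton's formula and Lemma~\ref{decay} give
\[
\|Y(\mu)\|_\Omega=\|\hat y(T)\|_\Omega\prod_j|\mu-\mu_j|\le(C/n^2)^n\|y_0\|_\Omega .
\]
By \eqref{asym}, this is at most $\eps$ when $\eps$ is small. Hence $\mathcal C_\eps\le e^{C\sqrt\lambda}$.

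\emph{Lower bound.} Let $n=\lceil\lambda/4\rceil$, and let $h$ be any control admissible in the definition of $\mathcal C_\eps$. The spacing of the nodes is at least $d/n$, so
\[
\|Y_k\|_\Omega\le\eps\,\frac{(2n/d)^{k-1}}{(k-1)!}\le\eps e^{2n/d} .
\]
By \eqref{asym}, $\cE\le\|h\|+\|y_0\|_\Omega+\eps^{1/2+o(1)}$. Lemma~\ref{lower} now gives $\|h\|\ge e^{c\sqrt\lambda}$ for small $\eps$, uniformly in $h$. \qed

\begin{thebibliography}{99}
\bibitem{ABDG} F. Ammar-Khodja, A. Benabdallah, C. Dupaix and M. Gonz\'alez-Burgos, A Kalman rank condition for the localized distributed controllability of a class of linear parabolic systems, \emph{J. Evol. Equ.} 9 (2009).
\bibitem{AFS} F. D. Araruna, E. Fern\'andez-Cara and M. C. Santos, Stackelberg--Nash exact controllability for linear and semilinear parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 21 (2015).
\bibitem{BTZ} T. R. Bewley, R. Temam and M. Ziane, A general framework for robust control in fluid mechanics, \emph{Physica D} 138 (2000).
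\bibitem{CGT} J. Cheeger, M. Gromov and M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, \emph{J. Differential Geom.} 17 (1982).
\bibitem{EOR} A. Elgrou, O. Oukdach and A. Rhandi, A hierarchical robust control strategy for stochastic Kuramoto--Sivashinsky--Korteweg--de Vries equations, arXiv:2604.10714.
\bibitem{FG} E. Fern\'andez-Cara and S. Guerrero, Global Carleman inequalities for parabolic systems and applications to controllability, \emph{SIAM J. Control Optim.} 45 (2006).
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{GT} M. Gonz\'alez-Burgos and L. de Teresa, Controllability results for cascade systems of $m$ coupled parabolic PDEs by one control force, \emph{Port. Math.} 67 (2010).
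\bibitem{HP} V. Hern\'andez-Santamar\'ia and L. Peralta, Some remarks on the robust Stackelberg controllability for the heat equation with controls on the boundary, arXiv:1902.02984.
\bibitem{HT} V. Hern\'andez-Santamar\'ia and L. de Teresa, Robust Stackelberg controllability for a parabolic equation, arXiv:1610.06149.
\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995).
\bibitem{LRR} J. Le Rousseau and L. Robbiano, Spectral inequality and resolvent estimate for the bi-Laplace operator, arXiv:1509.02098.
\bibitem{LZZ} J. Li, J. Zhang and Z. Zhu, Stackelberg games with a robust leader, arXiv:2607.21890.
\bibitem{Lions} J.-L. Lions, Some remarks on Stackelberg's optimization, \emph{Math. Models Methods Appl. Sci.} 4 (1994).
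\bibitem{LM} J.-L. Lions and B. Malgrange, Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques, \emph{Math. Scand.} 8 (1960).
\bibitem{LZ} J. Loh\'eac and E. Zuazua, From averaged to simultaneous controllability, \emph{Ann. Fac. Sci. Toulouse Math.} 25 (2016).
\bibitem{Miller} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010).
\bibitem{MB} C. Montoya and L. Breton, Robust Stackelberg controllability for the Kuramoto--Sivashinsky equation, arXiv:2005.13060.
\bibitem{MT} C. Montoya and L. de Teresa, Robust Stackelberg controllability for the Navier--Stokes equations, arXiv:1708.04648.
\end{thebibliography}

\end{document}
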